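# Optimal weights for weighted cuts in directed graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Meilă and Pentney cluster a directed graph by minimizing a weighted cut, and ask how the node weights should be chosen. We minimize over the weights and the $K$-way clustering together. The weights range over those we call admissible: they are non-negative, and no node receives more flow from its own cluster than it sends out. For every directed graph and every $K$, the optimum equals, up to an absolute constant, the sum of the first $K$ min-max values of the random walk Laplacian in the maximum norm. A deterministic polynomial time algorithm finds admissible weights and exactly $K$ clusters within an absolute constant factor of this optimum. The optimum is also at most an absolute constant times $\sum|1-\mu|$, summed over the $K$ possibly complex eigenvalues $\mu$ of the transition matrix nearest to 1. No reversibility, connectivity or eigengap is assumed. The constants we obtain are very large.

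## 1 Introduction

A cut criterion for a directed graph must say how much each node counts. In an undirected graph the degrees are the natural choice, since they also give the stationary distribution of the random walk. With directed links these two notions separate, and the stationary distribution may ignore most of the graph. Meilă and Pentney [17] therefore left the node weights $T$ as a parameter of their criterion, the *weighted cut* ($WCut$). For given $T$ they bounded the cut from below by a sum of $K$ eigenvalues of a symmetric matrix, a result they call the asymmetric multicut lemma.

Three matters remain unsettled in that work. The first is its closing question, how to find the optimal $T$ for the data. The second is how far the spectral bound can be from the true minimum. The third concerns clustering by the eigenvectors of the transition matrix $P$ [20], which for directed graphs appears to be a different criterion from minimizing a cut.

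For stationary weights the second matter is now understood through higher-order Cheeger inequalities [13, 15]. Their sharp form [14] places the $K$-way conductance between $\lambda_K/2$ and $O(\sqrt{\lambda_K\log(K+1)})$. Neither the square root nor the logarithm can be removed.

Here we make the weights part of the optimization, subject to a flow condition that stationary weights also satisfy. Both losses then disappear. We prove a multicut bound that is tight up to an absolute constant (Theorem 3.1), give a constant factor approximation algorithm for all $K$ (Theorem 4.3), and show that the eigenvalues of $P$ bound the optimal cut from above (Theorem 5.1). These guarantees concern the cut under the optimized weights, and not under weights prescribed in advance. In terms of Markov chains, they determine up to a constant how long an arbitrary finite chain can be held in each of $K$ disjoint sets.

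## 2 The Optimally Weighted Cut

Let $A$ be a non-negative $n\times n$ affinity matrix with out-degrees $D_i$. A node without outgoing links receives a self-loop. Set $P=D^{-1}A$ and $L=I-P$. For a clustering $\mathcal C=\{C_1,\dots,C_K\}$ of $[n]$ into non-empty sets, the criterion of [17] with volume weights $T_i$ and row weights $T_i/D_i$ is

$$WCut(\mathcal C,T)=\sum_{k=1}^K\frac{1}{T(C_k)}\sum_{i\in C_k}\sum_{j\notin C_k}T_iP_{ij},\qquad T(S)=\sum_{i\in S}T_i.\tag{2.1}$$

Minimizing over all $T$ is pointless, since one could put the weight on nodes that have no links leaving their cluster. We call $T\ge0$ *admissible* for $\mathcal C$ if, for every $k$, we have $T(C_k)>0$ and

$$\sum_{i\in C_k}T_iP_{ij}\le T_j\qquad\text{for all }j\in C_k.\tag{2.2}$$

The diagonal blocks of $\mathrm{diag}(T)L$ always have non-negative row sums. Condition (2.2) asks the same of their column sums, as holds for the blocks of an undirected Laplacian. Unlike [17], we allow zero weights. We write $WCut^*_K$ for the minimum of (2.1) over all $K$-way clusterings and all weights admissible for them.

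**2.1 Examples of admissible weights** The following choices satisfy (2.2).

| Weights | Criterion |
|---|---|
| $T=D$, for symmetric $A$ | multiway normalized cut [18] |
| stationary distribution of an irreducible $P$, for instance a teleporting walk | directed normalized cut [4, 23] |
| left Perron vector of each block $P_{C_kC_k}$ | sum of quasi-stationary escape rates |
| expected visits before leaving $C_k$, from a seed in $C_k$ | sum of inverse mean exit times |

The out-degrees of an asymmetric graph need not be admissible.

One may also fix any other positive ratios $\varrho_i$ of volume weight to row weight, such as $\varrho_i=1$ for the average cut. Our results then apply to $L=\mathrm{diag}(\varrho)^{-1}(D-A)$, rescaled so that $I-L$ is stochastic.

**2.2 Weights and exit times** Let $(X_s)$ be the walk and $\xi_S=\min\{s\ge0:X_s\notin S\}$. For $S\neq\emptyset$ define the *leak rate*

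$$\ell(S)=1\big/\max_x\mathbf E_x\xi_S\in[0,1].$$

Enlarging $S$ cannot increase $\ell(S)$, and $\ell(S)=0$ iff $S$ contains a closed communicating class. Put $u_S(x)=\ell(S)\mathbf E_x\xi_S$ if $\ell(S)>0$, and $u_S(x)=\Pr_x(\xi_S=\infty)$ otherwise. In both cases $u_S\ge 0$ has maximum 1 and vanishes off $S$. Moreover, $Lu_S=\ell(S)$ on $S$ and $Lu_S\le0$ off $S$.

PROPOSITION 2.1. *For every clustering, the minimum of $WCut(\mathcal C,T)$ over admissible $T$ is $\sum_k\ell(C_k)$. A minimizer is found by solving linear systems.*

*Proof.* Fix a cluster $S$ and let $\sigma_j=T_j-\sum_{i\in S}T_iP_{ij}\ge0$ for $j\in S$. The flow out of $S$ is $\sum_j\sigma_j$, and

$$\ell(S)T(S)=\sum_{i\in S}T_i\,Lu_S(i)=\sum_{j\in S}\sigma_ju_S(j)\le\sum_{j\in S}\sigma_j.$$

If $\ell(S)>0$, choose $x$ with $u_S(x)=1$, and let $T_j$ be the expected number of visits to $j$ before $\xi_S$ by the walk from $x$. Then $\sigma$ is the indicator of $x$, and equality holds. If $\ell(S)=0$, use the stationary distribution of a closed class in $S$. ∎

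We often use Dynkin's formula. For a possibly randomized stopping time $\xi$ of finite mean,

$$f(x)=\mathbf E_xf(X_\xi)+\mathbf E_x\sum_{s<\xi}Lf(X_s).\tag{2.3}$$

LEMMA 2.2. *Let $\varepsilon\ge0$. If $\max f\ge a>0$ and $Lf\le\varepsilon$ on $S=\{f>0\}$, then $\ell(S)\le\varepsilon/a$.*

*Proof.* We may assume $\ell(S)>0$. Applied with $\xi_S$ at a maximizer of $f$, (2.3) gives $a\le\varepsilon/\ell(S)$. ∎

Finally, for $t>0$ let $R_t=(I+tL)^{-1}$. Its rows are personalized PageRank vectors: $R_t(x,\cdot)$ is the law of $X_G$ started from $x$, where the *clock* $G$ is an independent geometric variable on $\{0,1,\dots\}$ with mean $t$. We have

$$I-R_t=tLR_t=tR_tL.\tag{2.4}$$

## 3 A tight spectral bound for $WCut^*$

From now on $\|f\|=\max_x|f(x)|$. Define

$$\beta_k=\min_{F\subseteq\mathbf R^n,\ \dim F=k}\ \ \max_{0\ne f\in F}\frac{\|Lf\|}{\|f\|}.\tag{3.5}$$

For symmetric $A$, the same formula in the degree-weighted Euclidean norm gives the eigenvalues that appear in the multicut lemma.

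THEOREM 3.1. **(The tight multicut bound)** *There is an absolute constant $\kappa$ such that, for every stochastic matrix $P$ and every $1\le K\le n$,*

$$\frac1{16}\sum_{k=1}^K\beta_k\ \le\ WCut^*_K\ \le\ \kappa\sum_{k=1}^K\beta_k,\tag{3.6}$$

$$\frac1{16}\beta_K\ \le\ \min_{\mathcal C}\max_{k\le K}\ell(C_k)\ \le\ \kappa\beta_K.\tag{3.7}$$

*Proof of the left inequalities.* Let $S_1,\dots,S_k$ be disjoint sets with leak rates at most $\varepsilon>0$, and set $t=1/(4\varepsilon)$. Choose $x_j$ with $u_{S_j}(x_j)=1$. By (2.4), $R_tu_{S_j}(x_j)\ge3/4$, while $\sum_jR_tu_{S_j}\le1$ everywhere. Hence $f=R_t\sum_ja_ju_{S_j}$ satisfies $\|f\|\ge\|a\|/2$ and $\|Lf\|\le2\|a\|/t$. This shows $\beta_k\le16\varepsilon$. So the $k$-th smallest leak rate in any clustering is at least $\beta_k/16$. Now use Proposition 2.1. ∎

The right inequalities take the rest of this section and the next.

**3.1 Decomposing the graph at one time scale** Fix $t>0$ and $\gamma=2^{-7}$. A *well* is a non-empty set in which every two nodes satisfy $\|R_t(x,\cdot)-R_t(y,\cdot)\|_1\le\gamma$.

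LEMMA 3.2. **(Splitting)** *Let $\ell(S)\le\varepsilon$ and $\varepsilon\ge1/t$. One can find inside $S$ either a well or two disjoint sets, in each case with leak rates at most $2^{11}\varepsilon$.*

*Proof.* By Lemma 2.2, $S'=\{u_S>1-\gamma/8\}$ has leak rate at most $8\varepsilon/\gamma$. If it is a well, we are done. Otherwise there are $x,y\in S'$ and a set $E$ such that $g=R_t\mathbf 1_E$ has $g(x)-g(y)>\gamma/2$. Let $\bar g=(g(x)+g(y))/2$ and

$$f_\pm=\pm(g-\bar g)+u_S-1.$$

The sets $\{f_+>0\}$ and $\{f_->0\}$ are disjoint subsets of $S$. Both $f_+(x)$ and $f_-(y)$ exceed $\gamma/8$, and $Lf_\pm\le1/t+\varepsilon\le2\varepsilon$. Apply Lemma 2.2. ∎

For $U\subseteq[n]$ let $Q(x,y)=\Pr_x(X_G=y,\ G<\xi_U)$, where $G$ has mean $t$.

LEMMA 3.3. **(Packing)** *One can find a measure $\nu$ on $U$, of total mass $r$, and at least $r/2$ disjoint subsets of $U$ with leak rates at most $4/t$, such that*

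$$\sum_y\big(Q(x,y)-\nu(y)\big)_+<\frac78\qquad\text{for all }x\in U.\tag{3.8}$$

*Proof.* Start from $\nu=0$. While some $x$ violates (3.8), replace $\nu$ by $\max(\nu,Q(x,\cdot))$. No node is chosen twice. If $x_1,\dots,x_s$ are chosen, then $7s/8\le r\le s$. Assume $s>0$, as otherwise there is nothing more to prove.

Partition $U$ into sets $E_j$ such that $\nu=Q(x_j,\cdot)$ on $E_j$, and let $f_j=Q\mathbf 1_{E_j}$. Since $\sum_jf_j(x_j)=r$, at least $s/2$ indices have $f_j(x_j)\ge3/4$. The sets $\{f_j>1/2\}\subseteq U$ are disjoint because $\sum_jf_j\le1$. On $U$ we have $f_j+tLf_j=\mathbf 1_{E_j}$, so $Lf_j\le1/t$. Apply Lemma 2.2 to $f_j-1/2$. ∎

The procedure Decompose$(t)$ maintains a list of disjoint wells, initially empty. It applies Lemma 3.3 to the complement $U$ of their union, and splits each resulting set recursively to depth 41 by Lemma 3.2. Whenever a well turns up, it adds that well to the list and starts again with the new $U$.

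After at most $n$ restarts, all the splits succeed. The output consists of the wells $W_1,\dots,W_m$ and at least $2^{40}r$ subsets of the final $U$. These sets are disjoint, and their leak rates are at most $\kappa_0/t$, where $\kappa_0=4\cdot2^{11\cdot41}$. Their number $N(t)$ satisfies

$$N(t)\ge m+2^{40}r.\tag{3.9}$$

Below, $U$, $Q$, $\nu$ and $r$ refer to the last pass. The point of the construction is that a slowly varying function has one degree of freedom per well and only $O(r)$ others. The splitting provides enough sets to pay for the latter.

**3.2 Cells** Define a stopping time $\zeta$ in rounds. In a round begun at $x$, run the walk with a fresh clock of mean $t$, and stop as soon as it is in a well. If the clock rings first, at $y\in U$, stop with probability $\min(1,\nu(y)/Q(x,y))$, and otherwise begin a new round from $y$. By (3.8), the expected number of rounds is at most 8. Therefore

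$$\mathbf E_x\zeta\le8t,\qquad \Pr_x(X_\zeta=y)\le8\nu(y)\quad(y\in U).\tag{3.10}$$

The functions $h_i(x)=\Pr_x(X_\zeta\in W_i)$ are computed from a linear system. The *cells* $\Omega_i=\{h_i>1/2\}$ are disjoint, and $\Omega_i\supseteq W_i$. We write $\ell_i=\ell(\Omega_i)$, so that $\ell_i\le\kappa_0/t$.

For $\mathcal I\subseteq[m]$, call a node $y$ *$\mathcal I$-covered* if $\sum_{i\notin\mathcal I}h_i(y)\le3/4$. Every node of $\Omega_i$ is covered when $i\in\mathcal I$, and enlarging $\mathcal I$ preserves covering.

LEMMA 3.4. *Let $\mathcal I$ omit each index independently with probability $1/8$.*

*(a) If $y\notin\Omega_i$, then $\Pr(y\text{ is covered}\mid i\notin\mathcal I)\ge1/2$.*

*(b) If $y$ lies in no cell, then $\Pr(y\text{ is covered})\ge11/12$.*

*Proof.* In (a), $y$ can be uncovered only if the omitted indices other than $i$ contribute more than $1/4$. Their expected contribution is at most $1/8$, so Markov's inequality applies. For (b), use (a) to get

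$$\tfrac34\Pr(y\text{ uncovered})\le\sum_ih_i(y)\Pr(i\notin\mathcal I,\ y\text{ uncovered})\le\tfrac1{16}.\qquad∎$$

**3.3 Counting dimensions** Fix a node $z_i$ in each well.

LEMMA 3.5. *Let $s\ge t$ and $\mathcal I\subseteq[m]$. Suppose that, for each $i\notin\mathcal I$, we have $\ell_i\ge1/s$ and the walk from $z_i$ leaves $\Omega_i$ at an $\mathcal I$-covered node with probability at least $1/4$. Then $\beta_k\ge1/(1400s)$ whenever $k>|\mathcal I|+2^{14}r$.*

*Proof.* Suppose $\|Lf\|\le\varepsilon\|f\|$ on a $k$-dimensional space, where $\varepsilon=1/(1400s)$. Let $F$ be its subspace of functions with $f(z_i)=0$ for all $i\in\mathcal I$. It suffices to show $\dim F\le2^{14}r$.

Take $f\in F$ and $x$ with $f(x)=\|f\|=1$. Since $\|f-R_tf\|\le t\varepsilon$, the values of $f$ on one well differ by at most $\delta=\gamma+2t\varepsilon$.

Run the walk from $x$ until $\zeta$. If it ends in $W_i$ with $i\notin\mathcal I$, move it to $z_i$, run it until it leaves $\Omega_i$, and then run $\zeta$ once more. Call the final position $Y$. By (2.3) and (3.10),

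$$\mathbf Ef(Y)\ge1-(16t+s)\varepsilon-\delta.$$

With probability at least $1/16$, $Y$ lies in $U$ or in a well indexed by $\mathcal I$. Let $\omega$ be the law of $Y$ restricted to $U$, so that $\omega\le16\nu$. Then

$$\mathbf Ef(Y)\le\tfrac{15}{16}+\delta+\textstyle\int|f|\,d\omega.$$

Hence $\int|f|\,d\omega\ge\frac1{16}-2\gamma-21s\varepsilon\ge\frac1{32}$. By Cauchy–Schwarz and homogeneity,

$$\|f\|^2\le2^{14}\textstyle\int f^2d\nu\qquad\text{for all }f\in F.$$

Thus $\nu$ defines an inner product on $F$. Let $(f_a)$ be an orthonormal basis. For any node $y$, the last inequality applied to $\sum_af_a(y)f_a$ gives $\sum_af_a(y)^2\le2^{14}$. Integrating against $\nu$ yields $\dim F\le2^{14}r$. ∎

The quantity that links our upper and lower bounds is

$$\Psi=\sum_{i=1}^m\ell_i+\frac{K-m}{t}.\tag{3.11}$$

PROPOSITION 3.6. *If $N(t)<K\le n$, then $1/t\le1400\beta_K$ and $\Psi\le\kappa_1\sum_{k\le K}\beta_k$, for an absolute constant $\kappa_1$.*

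*Proof.* By (3.9), $2^{14}r<(K-m)/2$. Lemma 3.5 with $\mathcal I=[m]$ and $s=t$ gives $\beta_k\ge1/(1400t)$ for all $k>(K+m)/2$. This proves the first claim, and also $(K-m)/t\le2800\sum_{k\le K}\beta_k$.

Order the cells so that $\ell_1\ge\dots\ge\ell_m$, and fix $d$ with $\ell_d>0$. Draw $\mathcal I_0$ as in Lemma 3.4. Call $i\le d$ *good* if $i\notin\mathcal I_0$ and the walk from $z_i$ leaves $\Omega_i$ at an $\mathcal I_0$-covered node with probability at least $1/4$. Given $i\notin\mathcal I_0$, that probability has mean at least $1/2$, so it is at least $1/4$ with probability at least $1/3$. Some outcome therefore has at least $d/24$ good indices.

Apply Lemma 3.5 with $s=\kappa_0/\ell_d\ge t$, taking for $\mathcal I\supseteq\mathcal I_0$ the set of indices that are not good. The index $k=K+1-\lceil d/24\rceil$ exceeds $|\mathcal I|+2^{14}r$, so $\ell_d\le1400\kappa_0\beta_k$. Now sum over $d$. Each $k$ occurs at most 24 times. ∎

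## 4 Minimizing $WCut$ over weights and clusters

It remains to extend the $m$ cells to $K$ clusters at cost $O(\Psi)$.

LEMMA 4.1. **(Exchange)** *Let $\Omega_1,\dots,\Omega_m$ be disjoint and let $S_1,\dots,S_K$ be disjoint, with $m<K$ and all leak rates at most $\varepsilon$. One can find $K$ disjoint sets whose leak rates are each at most $4\varepsilon$ and sum to at most $4\sum_i\ell(\Omega_i)+8\varepsilon(K-m)$.*

*Proof.* The *core* of a set $S$ is $S^\circ=\{u_S>3/4\}$. By Lemma 2.2, $\ell(S^\circ)\le4\ell(S)$. Call $S_j$ *free* if its core meets no $\Omega_i^\circ$. Otherwise assign $S_j$ to one $i$ with $S_j^\circ\cap\Omega_i^\circ\ne\emptyset$. In that case Lemma 2.2, applied to $u_{S_j}+u_{\Omega_i}-1$, gives $\ell(S_j\cap\Omega_i)\le4\varepsilon$.

Start from the family of the $m$ cores $\Omega_i^\circ$, and allow two moves. We may add the core of a free set. If $n_i\ge2$ sets are assigned to $i$, we may replace $\Omega_i^\circ$ by between 2 and $n_i$ of their intersections with $\Omega_i$.

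Both moves keep the family disjoint. Making all moves in full gives at least $K$ sets, and every intermediate size can be reached. Stop at size $K$. A move that raises the size by $j$ introduces at most $2j$ new sets, so there are at most $2(K-m)$ new sets in all. ∎

ALGORITHM 4.2. (Algorithm BestWeights)

**Input** Affinity matrix $A$, number of clusters $K$

1. If $P$ has at least $K$ closed classes, take $K$ of them and go to step 5.
2. Run Decompose$(t)$ for $t=1,2,4,\dots$ until $N(t)<K$.
3. Take $K$ sets $S_j$ from the previous run, or $K$ singletons if $t=1$.
4. Apply Lemma 4.1 to these sets and the cells of the last run, with $\varepsilon=2\kappa_0/t$.
5. Add the unassigned nodes to any of the $K$ sets, and compute $T$ by Proposition 2.1.

THEOREM 4.3. *For rational $A$, BestWeights runs in deterministic polynomial time. It returns a $K$-way clustering $\mathcal C$ and admissible weights $T$ with*

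$$WCut(\mathcal C,T)\le\kappa\sum_{k\le K}\beta_k\le16\kappa\,WCut_K^*,\qquad\max_k\ell(C_k)\le\kappa\beta_K.$$

*Proof.* If step 1 applies, all leak rates are zero. Otherwise, among any $K$ disjoint sets one contains no closed class. Its leak rate is at least $p^n/n$, where $p$ is the smallest positive entry of $P$. So step 2 ends once $t>\kappa_0np^{-n}$, after polynomially many doublings. Each run solves polynomially many linear systems. Every number used is obtained from $P$, $t$ and sets of nodes through a bounded number of nested solves, so it has polynomial size.

By Lemma 4.1 and the monotonicity of $\ell$,

$$WCut(\mathcal C,T)\le16\kappa_0\Psi,\qquad\max_k\ell(C_k)\le8\kappa_0/t.\tag{4.12}$$

Proposition 3.6 and the left inequality of (3.6) give the claims. ∎

Rationality was needed only for the running time, so Theorem 3.1 is now proved as well.

## 5 A bound by the eigenvalues of $P$

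Let $\lambda_1,\dots,\lambda_n$ be the complex eigenvalues of $L$, counted with algebraic multiplicity and ordered by increasing modulus.

THEOREM 5.1. *There is an absolute constant $\kappa'$ such that, for every stochastic $P$ and every $1\le K\le n$, the output of BestWeights satisfies*

$$WCut^*_K\le WCut(\mathcal C,T)\le\kappa'\sum_{k=1}^K|\lambda_k|.\tag{5.13}$$

This does not follow by inserting eigenvectors into (3.5), because they may be nearly parallel or fail to span. We use determinants instead.

Assume that step 1 does not apply, and keep the notation of the last run of Decompose. Let $R=R_{64t}$, with clock $G'$. Since $R=R_t(\frac1{64}I+\frac{63}{64}R)$, two rows of $R$ from the same well are still within $\gamma$ in $\|\cdot\|_1$.

For row vectors $p_1,\dots,p_s$, let $\Delta(p_1,\dots,p_s)$ be the sum of the absolute values of their $s\times s$ minors. It is a seminorm in each row, and subtracting one row from another leaves it unchanged. By Laplace expansion, it is at most the product of its values on the groups of any partition of the rows. In particular, $\Delta\le1$ for probability vectors. For nodes $y_k$, write $\Delta[y_1,\dots,y_s]$ for its value on the rows $R(y_k,\cdot)$.

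LEMMA 5.2. *If $y_1,\dots,y_s$ are $\mathcal I$-covered, then with $c=2^{-22}$,*

$$\Delta[y_1,\dots,y_s]\le\exp\big(700r-c(s-|\mathcal I|)\big).$$

*Proof.* We have $\Pr(G'<\zeta)\le\mathbf E\zeta/(64t)\le1/8$. On the event $\zeta\le G'$, the conditional law of $X_{G'}$ is $R(X_\zeta,\cdot)$. From a covered node, with probability at least $1/8$, this event occurs and $X_\zeta$ lies in $U$ or in a well indexed by $\mathcal I$. So $R(y_k,\cdot)=\frac1{16}q_k+\frac{15}{16}q_k'$ for probability vectors $q_k,q_k'$, where $q_k$ has one of two types:

(i) $q_k\le128\,\nu R$, by (3.10);

(ii) $q_k$ is a mixture of rows of $R$ from wells indexed by $\mathcal I$.

We bound the rows of the two types separately and multiply.

For $j\ge1$ vectors $q_k$ of type (i), Hadamard's inequality on the columns and Cauchy–Schwarz give

$$\Delta\le\frac1{j!}\Big(\sum_y\Big(\sum_kq_k(y)^2\Big)^{1/2}\Big)^j\le\frac{(128rj)^{j/2}}{j!}\le2^{-j}e^{700r}.$$

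The last step uses $j!\ge(j/e)^j$ and $(a/j)^{j/2}\le e^{a/(2e)}$. Expanding each mixture, $s_1$ rows of type (i) contribute at most $e^{700r}(31/32)^{s_1}\le e^{700r-cs_1}$.

Now expand the $s_2$ rows of type (ii). Row $k$ independently picks a row from well $i\in\mathcal I$ with probability $p_{ki}/16$, where $\sum_ip_{ki}=1$, and otherwise picks $q_k'$. Let $N_i$ be the number of picks from well $i$. Subtracting one of these from the others bounds the contribution by

$$\mathbf E\prod_i2^{-(N_i-1)_+}\le\prod_i\mathbf E\,2^{-(N_i-1)_+}.$$

Here we use that the occupancy numbers of independently thrown balls are negatively associated [6]. For non-negative, non-increasing functions of distinct $N_i$, the mean of the product is then at most the product of the means.

Let $\mu_i=\sum_kp_{ki}$. We claim that the $i$-th factor is at most $e^{-c(\mu_i-1)}$. This is trivial for $\mu_i\le1$. For $\mu_i\ge64$, the factor is at most $2e^{-\mu_i/32}\le e^{-\mu_i/64}$. In between, it is at most $1-\frac12\Pr(N_i=2)$, and

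$$\Pr(N_i=2)\ge2^{-8}e^{-8}\sum_{k<l}p_{ki}p_{li}\ge2^{-9}e^{-8}(\mu_i^2-\mu_i)\ge2c(\mu_i-1).$$

Since $\sum_i\mu_i=s_2$, these rows contribute at most $e^{-c(s_2-|\mathcal I|)}$. ∎

Let $b(x)=\Pr_x(\xi_{\Omega_i}\le G')$ for $x\in\Omega_i$, and $b(x)=1$ for $x$ in no cell.

LEMMA 5.3. *Let $x_1,\dots,x_K$ be nodes. Put $\bar b=\sum_kb(x_k)$, and let $v$ be the number of cells that contain none of them. With $c'=2^{-29}$,*

$$\Delta[x_1,\dots,x_K]\le\exp\big(700r-c'(K-m+\bar b+v)\big).$$

*Proof.* First let $\mathcal I$ index the $m-v$ occupied cells. At least $K-\bar b$ of the $x_k$ lie in cells, and these are covered. Lemma 5.2 gives

$$\ln\Delta\le700r-c(K-m+v-\bar b).\tag{5.14}$$

Next fix any $\mathcal I$. For $x_k\in\Omega_i$, let $a_k$ be the probability that the walk from $x_k$ leaves $\Omega_i$ by time $G'$, and does so at a covered node. Set $a_k=0$ if $x_k$ is in no cell. The row $R(x_k,\cdot)$ is a mixture of probability vectors that puts weight $a_k$ on rows of covered nodes.

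Expand the rows of the uncovered $x_k$ in this way, and apply Lemma 5.2 to the covered rows in each term. Since $1-a+ae^{-c}\le e^{-ca/2}$,

$$\ln\Delta\le700r-c\Big(\sum_k\chi_k-|\mathcal I|\Big),$$

where $\chi_k=1$ if $x_k$ is covered and $\chi_k=a_k/2$ otherwise.

Now draw $\mathcal I$ as in Lemma 3.4. If $x_k\in\Omega_i$, part (a) gives $\mathbf E\chi_k\ge\frac78+\frac18\cdot\frac14b(x_k)$. If $x_k$ is in no cell, part (b) gives the same bound. As $\mathbf E|\mathcal I|=7m/8$, some $\mathcal I$ yields

$$\ln\Delta\le700r-c\big(\tfrac78(K-m)+\tfrac1{32}\bar b\big).\tag{5.15}$$

Average (5.14) and (5.15) with weights $1/65$ and $64/65$. ∎

*Proof of Theorem 5.1.* Let $\varphi=\sum_iu_{\Omega_i}$, so that $0\le\varphi\le1$. For $x\in\Omega_i$ and $\xi=\xi_{\Omega_i}$, we have $\mathbf E_x\min(G',\xi)=64t(1-b(x))$. Also $\varphi(X_{G'})\le u_{\Omega_i}(X_{\min(G',\xi)})+\mathbf 1\{\xi\le G'\}$. Thus (2.3) gives

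$$R\varphi(x)-\varphi(x)\le b(x)-64t\ell_i(1-b(x))\le(1+64\kappa_0)b(x)-64t\ell_i.$$

For $x$ in no cell, the same holds with $\ell_i$ replaced by 0. Put $\theta=c'/(1+64\kappa_0)$ and $w=1+\theta\varphi\in[1,2]$. The occupied cells have total leak rate at least $\sum_i\ell_i-v\kappa_0/t$. So, for any $x_1,\dots,x_K$,

$$\prod_k\frac{Rw(x_k)}{w(x_k)}\le\exp\Big(c'(\bar b+v)-32\theta t\sum_i\ell_i\Big).\tag{5.16}$$

Consider the matrix of $K\times K$ minors of $\mathrm{diag}(w)^{-1/2}R\,\mathrm{diag}(w)^{1/2}$. One of its eigenvalues is $\prod_{k\le K}(1+64t\lambda_k)^{-1}$, and its spectral radius is at most its largest absolute row sum. By Cauchy–Schwarz, the square of the absolute row sum at $Z=\{x_1,\dots,x_K\}$ is at most

$$\Delta[x_1,\dots,x_K]\sum_{|Y|=K}|\det R_{ZY}|\frac{\prod_{y\in Y}w(y)}{\prod_kw(x_k)}\le\Delta[x_1,\dots,x_K]\prod_k\frac{Rw(x_k)}{w(x_k)},$$

where each determinant was bounded by the permanent.

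By (3.9), $700r\le c'(K-m)/2$. Lemma 5.3 and (5.16) therefore bound the right side by $e^{-\theta t\Psi}$. Hence

$$\theta t\Psi\le2\sum_{k\le K}\ln|1+64t\lambda_k|\le128t\sum_{k\le K}|\lambda_k|,$$

and (4.12) completes the proof. ∎

The reverse inequality is false. For a directed path ending in a sink, the simplest citation graph, $\sum_{k\le K}|\lambda_k|=K-1$, while $WCut_K^*=O(K^2/n)$. Eigenvalues of $P$ near 1 thus always signal a small optimally weighted cut, but they can miss one. The values $\beta_k$ cannot.

## 6 Relationship with other work

We first compare $WCut^*_K$ with the bound of [17] for stationary weights, which uses the Laplacian of [4, 23].

PROPOSITION 6.1. *Let $P$ be irreducible with stationary distribution $\pi$, and let $\Pi=\mathrm{diag}(\pi)$. The $K$ smallest eigenvalues of the Hermitian part $H$ of $\Pi^{1/2}L\Pi^{-1/2}$ sum to at most $\big(1+\frac12\ln\frac1{\pi_{\min}}\big)WCut^*_K$.*

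*Proof.* Let $\eta_k\ge0$ be the smallest eigenvalue of the block of $H$ on $C_k$. Run the walk in continuous time at rate 1, which preserves mean exit times. The semigroup killed on leaving $C_k$ has norm at most $e^{-\eta_ks}$ in $L^2(\pi)$. So the walk stays in $C_k$ for time $s$ with probability at most $\min(1,\pi_{\min}^{-1/2}e^{-\eta_ks})$. Integration gives $\eta_k\le(1+\frac12\ln\frac1{\pi_{\min}})\ell(C_k)$. The corresponding eigenvectors of the blocks have disjoint supports, so $\sum_k\eta_k$ is at least the sum of the $K$ smallest eigenvalues of $H$. ∎

For a connected symmetric graph, then, the classical multicut bound determines $WCut_K^*$ up to this logarithm, with no square root.

The approximation result depends on the class of weights. It fails if each cluster must use its quasi-stationary distribution, the third example in section 2.1.

PROPOSITION 6.2. *Let $\rho$ denote the spectral radius. For $K=3$ and any fixed $\delta>0$, it is NP-hard to approximate $\min_{\mathcal C}\sum_k(1-\rho(P_{C_kC_k}))$ within a factor $n^{1-\delta}$.*

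*Proof.* It is NP-complete to decide whether a directed graph on $g$ nodes has node-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ [7]. Add a sink, and for $a=1,2$ add a path of $M$ new nodes from $t_a$ to $s_a$. The new nodes move deterministically. An original node moves to the sink with probability $1/2$, and otherwise to a uniform out-neighbor (to the sink if it has none).

If the two paths exist, they close into disjoint cycles, each with $\rho\ge(2g+2)^{-g/M}$. Taking the remaining nodes as the third cluster gives cost at most $2g\ln(2g+2)/M$.

Conversely, suppose the cost is below $1/2$. Both clusters without the sink then have $\rho>1/2$, so each contains a cycle through one of the added paths. These cycles give the two disjoint paths. Take $M$ to be a sufficiently large power of $g$. ∎

Other authors have varied the weights in different ways. Sevi et al. [22] build Laplacians from general node measures. Lau, Tung and Wang [12] optimize over edge weights to obtain a Cheeger inequality for two-way directed cuts, and show that its natural higher-order analogue fails. Gavish and Nadler [8] interpret normalized cuts as approximate inverse exit times.

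For $K=2$, (3.7) is in essence the known equivalence between averaged mixing times and hitting times [1, 16, 19, 21]. Lemma 3.2 is a local form of it. For larger $K$, the earlier results we know of carry restrictions. Those of [3] assume reversibility and separated time scales, and those of [9] depend on $n$. Kitaev [11] obtains dimension-free structure, even for quantum channels, when the map is almost idempotent, which is a form of eigengap. Counting eigenvalues through exit time functions is also the theme of the landscape law for Schrödinger operators [5].

Several devices in our proofs have precedents. The greedy step of Lemma 3.3 is the one used for channel coding in [2]. The weights in Proposition 2.1 and the rule $\zeta$ are akin to the exit frequencies and stopping rules of [16]. Charging one linear constraint to each set that cannot be split, in order to reach exactly $K$ sets, has a Euclidean counterpart in [14]. The cancellation of determinants when walks meet goes back to [10].

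## 7 Conclusions and Future Work

When the weights of a weighted cut are optimized over the admissible class, the best weights count the visits of a walk started at one seed per cluster. The resulting problem has a spectral characterization and a polynomial time approximation, both within absolute constants, for all directed graphs and all $K$. The two criteria that [17] found to diverge for directed graphs remain related in one direction, by Theorem 5.1.

Our constants are far too large to predict practical performance, and we report no experiments. A sharper splitting step would be the first thing to look for. We also leave open whether the termwise bound $\beta_K=O(|\lambda_K|)$ holds for all chains. Theorem 5.1 gives it only for the partial sums.

## References

[1] D. Aldous. Some inequalities for reversible Markov chains. *J. London Math. Soc.*, 25, 1982.

[2] S. Barman and O. Fawzi. Algorithmic aspects of optimal channel coding. *IEEE Trans. Inform. Theory*, 64, 2018.

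[3] A. Bovier, M. Eckhoff, V. Gayrard, and M. Klein. Metastability and low lying spectra in reversible Markov chains. *Comm. Math. Phys.*, 228, 2002.

[4] F. Chung. Laplacians and the Cheeger inequality for directed graphs. *Annals of Combinatorics*, 9, 2005.

[5] G. David, M. Filoche, and S. Mayboroda. The landscape law for the integrated density of states. *Adv. Math.*, 390, 2021.

[6] D. Dubhashi and D. Ranjan. Balls and bins: a study in negative dependence. *Random Structures & Algorithms*, 13, 1998.

[7] S. Fortune, J. Hopcroft, and J. Wyllie. The directed subgraph homeomorphism problem. *Theoret. Comput. Sci.*, 10, 1980.

[8] M. Gavish and B. Nadler. Normalized cuts are approximately inverse exit times. *SIAM J. Matrix Anal. Appl.*, 34, 2013.

[9] D. J. Hartfiel and C. D. Meyer. On the structure of stochastic matrices with a subdominant eigenvalue near 1. *Linear Algebra Appl.*, 272, 1998.

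[10] S. Karlin and J. McGregor. Coincidence probabilities. *Pacific J. Math.*, 9, 1959.

[11] A. Kitaev. Almost-idempotent quantum channels and approximate $C^*$-algebras. arXiv:2405.02434, 2024.

[12] L. C. Lau, K. C. Tung, and R. Wang. Cheeger inequalities for directed graphs and hypergraphs using reweighted eigenvalues. In *STOC*, 2023.

[13] J. R. Lee, S. Oveis Gharan, and L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. *J. ACM*, 61, 2014.

[14] Y. Li. A sharp higher-order Cheeger inequality. arXiv:2609.35369, 2026.

[15] A. Louis, P. Raghavendra, P. Tetali, and S. Vempala. Many sparse cuts via higher eigenvalues. In *STOC*, 2012.

[16] L. Lovász and P. Winkler. Mixing times. In *Microsurveys in Discrete Probability*, DIMACS Series 41, 1998.

[17] M. Meilă and W. Pentney. Clustering by weighted cuts in directed graphs. In *SIAM International Conference on Data Mining*, 2007.

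[18] M. Meilă and J. Shi. A random walks view of spectral segmentation. In *AISTATS*, 2001.

[19] R. I. Oliveira. Mixing and hitting times for finite Markov chains. *Electron. J. Probab.*, 17, 2012.

[20] W. Pentney and M. Meilă. Spectral clustering of biological sequence data. In *AAAI*, 2005.

[21] Y. Peres and P. Sousi. Mixing times are hitting times of large sets. *J. Theoret. Probab.*, 28, 2015.

[22] H. Sevi, G. Debaussart-Joniec, M. Hacini, M. Jonckheere, and A. Kalogeratos. Generalized Dirichlet energy and graph Laplacians for clustering directed and undirected graphs. arXiv:2203.03221.

[23] D. Zhou, J. Huang, and B. Schölkopf. Learning from labeled and unlabeled data on a directed graph. In *ICML*, 2005.
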